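\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Qs}{Q^{\rm s}_\beta}
\newcommand{\Is}{I^{\rm s}(\beta)}
\newcommand{\Rd}{R_{\rm d}(\beta)}
\newcommand{\Ee}{E_{\rm e}}
\newcommand{\Eh}{E_{\rm h}}
\newcommand{\Ew}{E_{\rm w}}
\newcommand{\Ex}{E_{\rm ex}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tmix}{t_{\rm mix}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Dynamical Phase Diagram for Soft Covering}
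\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The channel output distribution of a code, raised to a power $\beta$ and normalized, is a Gibbs distribution. Merhav recently derived its equilibrium phase diagram. We determine how fast it is reached by the heat-bath (Glauber) dynamics. Consider a discrete memoryless channel with strictly positive transition probabilities and a typical fixed-composition random code of rate $R$. For all $\beta,R>0$, the relaxation and mixing times equal $e^{nE(\beta,R)}$ up to polynomial factors, and we give a single-letter formula for $E(\beta,R)$. Mixing is polynomial if and only if $R\ge R_{\rm d}(\beta)$, for an explicit curve $R_{\rm d}$. For $\beta>1$, this is a new phase boundary, lying strictly between two of the equilibrium boundaries. At $\beta=1$, it is the soft-covering threshold $I(X;Y)$.

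We also prove two converses that hold for all codes. The first, for $\beta=1$, is a sphere-packing bound on the eigenvalues of the dynamics. It identifies the reliability function of a positive channel, above the critical rate, as an extremal eigenvalue exponent. The second, for the binary symmetric channel and every $\beta$, bounds how many codewords can dominate the energy for a prescribed length of time. Under this notion of retrieval, it gives the exact storage rate of the binary log-sum-exp associative memory at every positive temperature.
\end{abstract}

\tableofcontents

\section{Introduction}

A codebook $\mathcal C=\{\bx_m\}_{m=1}^M$ of block length $n$ and rate $R$, used over a discrete memoryless channel (DMC) $W$, produces the output distribution
\begin{equation}
P_{Y^n|\mathcal C}(\by)=\frac1M\sum_{m=1}^M W^n(\by|\bx_m).
\end{equation}
For a random code with $R>I(X;Y)$, this distribution is close to its ensemble average. This is the soft-covering phenomenon \cite{HV,YC,YT}. To describe the internal geometry of the distribution, Merhav \cite{M26} regarded $-\log P_{Y^n|\mathcal C}$ as an energy function, with the Gibbs distribution
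\begin{equation}\label{eq:gibbs}
\pi(\by)\propto[P_{Y^n|\mathcal C}(\by)]^\beta,\qquad\beta>0.
\end{equation}
He showed that the annealed free energy is the larger of a bulk branch and a sparse branch. For $\beta\ge1$, he found three phase boundaries, $I^{\rm b}(\beta)\le R^\star(\beta)\le\Is$.

A free energy tells us where the probability lies. It does not tell us how the regions that carry it are connected, or how high the barriers between them are. These features are measured by the heat-bath dynamics, which repeatedly redraws one output letter given all the others. In this work, we find the relaxation time of this dynamics throughout the $(\beta,R)$ plane. All results assume that $W$ has no zero entries. They are as follows.

\begin{itemize}
\item \emph{The relaxation exponent} (Theorem~\ref{thm:main}). For a typical fixed-composition random code, the relaxation and mixing times are $e^{nE(\beta,R)}$, up to polynomial factors. The landscape consists of a bulk and of one well for each codeword. The formula for $E(\beta,R)$ compares escape from a well into the bulk, direct hopping between wells, and exchange between the bulk and the totality of wells. In the slow phase, we also obtain the lifetimes of almost all wells and almost all of the exponentially small eigenvalues.

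\item \emph{A fourth phase boundary} (Theorem~\ref{thm:phase}). Mixing is polynomial exactly when $R\ge\Rd$. We have $\Rd=\Is$ for $\beta\le1$, and $R^\star(\beta)<\Rd<\Is$ for $\beta>1$. Thus, for $\beta>1$, the dynamical transition occurs at a rate where the free energy does not depend on $R$ at all. At $\beta=1$, it occurs at $I(X;Y)$. Below that rate, $E(1,R)$ lies between the random-coding and sphere-packing exponents.

\item \emph{Converses for all codes} (Theorems~\ref{thm:sp} and~\ref{thm:memory}). At $\beta=1$, the sphere-packing exponent bounds the $e^{nR}$-th eigenvalue of the dynamics for every input distribution. For the binary symmetric channel (BSC) and every $\beta$, the escape exponent bounds the trade-off between the number of codewords and their lifetimes. Random codes attain each of these bounds on an interval of rates.
\end{itemize}

We turn to earlier work. The paper \cite{M26} and its sequels on hypothesis testing \cite{M26b,M26c} treat static quantities. We use their type-class enumerators to describe the landscape. The function $\alpha$ in \eqref{eq:alpha} and the form of the rate in \eqref{eq:Rd} are familiar from the analysis of stochastic likelihood decoding \cite{SMG,M17}. Their role in the dynamics appears to be new.

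For the BSC, the energy function is that of an associative memory with exponentially many patterns \cite{Dem,Ram}. For real-valued patterns, Lucibello and M\'ezard \cite{LM} obtained zero-temperature retrieval thresholds by comparing one pattern with a random energy model formed by the others. The same comparison underlies $\Rd$. Exact exponents of relaxation or transition times are known for some other disordered systems, such as the random energy model \cite{FIKP} and spiked matrix models \cite{GGY}. We are not aware of such a result for \eqref{eq:gibbs}.

Our upper bound on the relaxation time uses the idea of decomposing a distribution into overlapping, rapidly mixing components \cite{MR,GLR}. Here there are exponentially many components, and their overlaps must be used without any exponential loss. Two ingredients make this possible. One is a decomposition in which every component has a concave exponent, for every $\beta$. The other is a spectral gap for the graph of codeword pairs of a given joint type, valid almost down to the point where this graph loses its typical edges.

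Section~\ref{sec:model} fixes the model and the notation. Section~\ref{sec:main} derives the relaxation exponent and its phase structure. Section~\ref{sec:example} evaluates them for the BSC. Section~\ref{sec:appl} contains the two converses, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the Appendix.

\section{Model, Definitions and Notation}\label{sec:model}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $W(y|x)>0$ for all $x,y$. Boldface letters denote $n$-vectors, and logarithms are natural. The input composition $P$ has positive rational entries, and $I(X;Y)>0$ under $P\times W$. The block length runs over those $n$ for which $P$ is a type. The $M=\lfloor e^{nR}\rfloor$ codewords are drawn independently and uniformly from the type class $\cT(P)$. We write
\[
W_m(\by)=W^n(\by|\bx_m),\qquad S(\by)=\sum_{m=1}^M W_m(\by),
\]
so that $\pi\propto S^\beta$.

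The relation $u\lesssim v$ means that $u\le n^cv$ for all large $n$, where $c$ depends only on $(W,P,\beta,R)$. We write $u\asymp v$ if $u\lesssim v\lesssim u$. We use the method of types \cite{CK} at this precision, with two standard facts. First, an $O(1/n)$ change of a distribution changes its entropy by $O(\epsilon_n)$, where $\epsilon_n=(\log n)/n$. Second, a bivariate distribution whose marginals are types is within $O(1/n)$ of a joint type with the same marginals, by the integrality of transportation polytopes.

Unless stated otherwise, $Q=Q_{XY}$ has $X$-marginal $P$. Put $I_Q=I_Q(X;Y)$ and $\ell(Q)=-\E_Q\log W(Y|X)$. Then $I_Q$ is convex in $Q$, and $W^n(\by|\bx)=e^{-n\ell(Q)}$ when $(\bx,\by)$ has type $Q$. From \cite{M26}, we take the quantities
\begin{gather*}
\Qs(y|x)=\frac{W(y|x)^\beta}{\sum_{y'}W(y'|x)^\beta},\qquad
C(\beta)=\sum_xP(x)\log\sum_yW(y|x)^\beta,\\
\psi_{\rm b}(\beta,R)=\max_{Q:\,I_Q\le R}\{H_Q(Y)-\beta[I_Q+\ell(Q)]\}.
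\end{gather*}
We identify the tilted channel $\Qs$ with the joint distribution $P\times\Qs$, and denote its mutual information by $\Is$. For $R<\Is$, the sparse branch is $R(1-\beta)+C(\beta)$. Let $\psi_{\rm b,u}(\beta)$ be the bulk branch with the constraint $I_Q\le R$ removed. For $\beta>1$, the two branches cross at
\[
R^\star(\beta)=\frac{C(\beta)-\psi_{\rm b,u}(\beta)}{\beta-1}.
\]
We also use the identity
\begin{equation}\label{eq:Db}
D_\beta(Q):=D(Q_{Y|X}\|\Qs|P)=C(\beta)+\beta\ell(Q)-H_Q(Y|X).
\end{equation}

One step of the \emph{heat-bath dynamics} selects a coordinate uniformly and redraws it from its conditional distribution under $\pi$. Let $1-\lambda_k$ be the eigenvalues of the transition matrix, with $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\le1$. The relaxation time is $\trel=1/\lambda_1$. The mixing time $\tmix$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every initial state. Since $\min_\by\pi(\by)\ge e^{-O(n)}$, we have $\tmix\asymp\trel$ \cite[Chapter 12]{LP}.

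The \emph{retrieval region} of codeword $m$, and its \emph{lifetime}, are
\begin{equation}\label{eq:tau}
\Omega_m=\{\by:\,W_m(\by)>S(\by)/2\},\qquad
\tau_m=\frac{\pi(\Omega_m)}{\Pr\{\bY_0\in\Omega_m,\ \bY_1\notin\Omega_m\}},
\end{equation}
where $\{\bY_t\}$ is the stationary chain. Thus $\tau_m$ is the mean duration of a visit to $\Omega_m$. We set $\tau_m=0$ if $\Omega_m$ is empty. The retrieval regions are disjoint.

Write $\by\sim\by'$ if the two vectors differ in one coordinate. For a positive measure $\nu$, of total mass $|\nu|$, and a real function $g$, let
\[
\cD_\nu(g)=\sum_\by\nu(\by)\sum_{\by'\sim\by}[g(\by)-g(\by')]^2,\qquad
\cV_\nu(g)=\min_z\sum_\by\nu(\by)[g(\by)-z]^2.
\]
As $W$ is positive, every transition probability between neighbors is of order $1/n$, whatever the code. Hence, if $\nu\asymp S^\beta$ pointwise, then
\[
\trel\asymp\max_g\frac{\cV_\nu(g)}{\cD_\nu(g)}.
\]
More generally, each $\lambda_k$ is given, up to polynomial factors, by the min--max principle for the quotient $\cD_\nu(g)/\sum_\by\nu(\by)g(\by)^2$.

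\section{The Relaxation Exponent and its Phase Structure}\label{sec:main}

The height of the bulk at output type $Q_Y$ is described by
\begin{equation}\label{eq:alpha}
\alpha(Q_Y)=\max\{R-I_{Q'}-\ell(Q'):\ Q'_Y=Q_Y,\ I_{Q'}\le R\}.
\end{equation}
This function is concave, since $I_{Q'}$ is convex. It is also Lipschitz. Indeed, one can move $Q_Y$ a distance $\delta$ in total variation by passing $Y$ through a channel that alters it with probability $\delta$. This does not increase $I_{Q'}$, and it changes $\ell(Q')$ by $O(\delta)$. Directly from the definition,
\begin{equation}\label{eq:below}
I_Q\le R\quad\Longrightarrow\quad\alpha(Q_Y)+\ell(Q)\ge R-I_Q\ge0.
\end{equation}

\begin{definition}[Escape exponent]
Let $\Ee=\Ee(\beta,R)=\min_QG(Q)$, where
\begin{align*}
G(Q)&=D_\beta(Q)+\beta[-\ell(Q)-\alpha(Q_Y)]_+\\
&=C(\beta)-H_Q(Y|X)+\beta\max\{\ell(Q),-\alpha(Q_Y)\}.
\end{align*}
\end{definition}

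Hopping involves two codewords. For $Q=Q_{XX'Y}$ with $Q_X=Q_{X'}=P$, let $\bar\ell(Q)=\max\{\ell(Q_{XY}),\ell(Q_{X'Y})\}$ and
\begin{align}
J(Q)&=C(\beta)+\beta\bar\ell(Q)-H_Q(Y|X,X')+I_Q(X;X')-R\label{eq:J1}\\
&=C(\beta)+\beta\bar\ell(Q)-H_Q(Y|X)+I_Q(X';X,Y)-R.\label{eq:J2}
\end{align}
Up to a constant, $J$ equals $\beta\bar\ell(Q)-H_Q(X,X',Y)$. So it is strictly convex, and it is symmetric in $X$ and $X'$. It therefore has a unique minimizer $Q^{\rm h}$ subject to $I_Q(X;X')\le R$, and $Q^{\rm h}$ is symmetric. By symmetry, $\bar\ell$ may be replaced in this minimization by the average of its two terms. Minimizing over $Q_{Y|XX'}$ then shows that $J(Q^{\rm h})$ is the expurgated exponent \cite{CK} of the tilted channel:
\[
\Ex=\min_{I_Q(X;X')\le R}\Big\{-\E_Q\log\sum_y\sqrt{\Qs(y|X)\Qs(y|X')}+I_Q(X;X')-R\Big\}.
\]

\begin{definition}[Hopping exponent]
Let $I^{\rm h}=I_{Q^{\rm h}}(X;Y)$. Set $\Eh=\Ex$ if $I^{\rm h}>R$, and $\Eh=\infty$ otherwise.
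\end{definition}

When $\Eh$ is finite, \eqref{eq:J2} gives
\begin{equation}\label{eq:Ehpos}
\Eh\ge D_\beta(Q^{\rm h}_{XY})+I^{\rm h}-R>0.
\end{equation}
Finally, let
\[
\Ew=\min\{\Ee,\Eh\},\qquad
\Delta=[R(1-\beta)+C(\beta)-\psi_{\rm b}(\beta,R)]_+.
\]

\begin{theorem}[Relaxation exponent]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, fix $\beta>0$ and $R>0$. For all large $n$, the following hold with probability at least $1-2n^{-2}$ over the code.
\begin{enumerate}[label=(\roman*)]
\item $\trel\asymp\tmix\asymp e^{nE(\beta,R)}$, where
\begin{equation}\label{eq:E}
E(\beta,R)=\max\{\Ew,\ \Ee-\Delta\}.
\end{equation}
\item Suppose that $\Ee>0$. Then $\tau_m\asymp e^{n\Ew}$ for all but $2M/n$ codewords. Moreover, $\lambda_k\asymp e^{-n\Ew}$ for $2\le k\le(1-2/n)M$, whereas $\lambda_{M+1}\gtrsim1$.
\end{enumerate}
\end{theorem}

The first term in \eqref{eq:E} is the cost of leaving one well. The second is the cost of equilibrating the bulk with all the wells together. The proof occupies the next three subsections.

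\subsection{The Landscape: One Bulk and $M$ Wells}

Define the measures
\[
\mu_0(\by)=e^{n\beta\alpha(Q_Y)},\qquad
\mu_m(\by)=W_m(\by)^\beta e^{-n[R-I_Q]_+},\qquad
\mu=\mu_0+\sum_{m=1}^M\mu_m,
\]
where $Q_Y$ is the type of $\by$ and $Q$ is the type of $(\bx_m,\by)$. The damping factor in $\mu_m$ prevents the tails of the wells from accumulating. Each of these measures changes by at most a polynomial factor between neighbors. Let $N(Q|\by)$ be the number of codewords that have joint type $Q$ with $\by$.

\begin{lemma}\label{lem:land}
With probability at least $1-e^{-n}$, simultaneously for all $\by$ and $Q$,
\begin{equation}\label{eq:N}
N(Q|\by)\lesssim e^{n[R-I_Q]_+},
\end{equation}
\begin{equation}\label{eq:S}
S(\by)\asymp e^{n\alpha(Q_Y)}+\max_mW_m(\by),\qquad S(\by)^\beta\asymp\mu(\by).
\end{equation}
\end{lemma}

\begin{proof}
For $Q$ compatible with $\by$, the enumerator is binomial, with mean $\bar N\asymp e^{n(R-I_Q)}$. By the Chernoff bound, it exceeds $\max\{e^2\bar N,n^2\}$ with probability at most $e^{-n^2}$. If $\bar N\ge n^2$, it falls below $\bar N/2$ with probability at most $e^{-n^2/8}$. A union bound excludes all of these events. This gives \eqref{eq:N}, and hence the upper bound on $S=\sum_QN(Q|\by)e^{-n\ell(Q)}$.

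For the lower bound, take the maximizer in \eqref{eq:alpha}. Mix it with $P\times Q_Y$, with weight $c\epsilon_n$, and round the result to a type $Q$ with the same marginals. By convexity, $I_Q\le R-cR\epsilon_n+O(\epsilon_n)$, where the last term does not depend on $c$. For large $c$, therefore, $\bar N\ge n^2$. By concavity, $R-I_Q-\ell(Q)\ge\alpha(Q_Y)-O(\epsilon_n)$. Hence $S\gtrsim e^{n\alpha}$.

By \eqref{eq:N}, $\sum_{m\ge1}\mu_m\lesssim\max_mW_m^\beta$. Conversely, $W_m^\beta$ equals $\mu_m$ if $I_Q\ge R$, and it is at most $\mu_0$ otherwise, by \eqref{eq:below}. So $\mu\asymp S^\beta$.
\end{proof}

\begin{lemma}[Each component mixes rapidly]\label{lem:poinc}
For $0\le m\le M$ and every $g$, we have $\cV_{\mu_m}(g)\lesssim\cD_{\mu_m}(g)$.
\end{lemma}

The proof is in the Appendix. It rests on the concavity of the exponents with which the components weigh type classes. For $\mu_0$, this exponent is $H(Q_Y)+\beta\alpha(Q_Y)$. For $\mu_m$, $m\ge1$, it is
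\begin{equation}\label{eq:Phi}
\Phi(Q)=C(\beta)-D_\beta(Q)-[R-I_Q]_+=\min\{H_Q(Y|X),\,H_Q(Y)-R\}-\beta\ell(Q).
\end{equation}

Let $a=|\mu_m|$, $b=|\mu_0|$ and $\omega=\sum_\by\min\{\mu_m(\by),\mu_0(\by)\}$, for $m\ge1$. These numbers depend neither on $m$ nor on the code. Clearly $b\asymp e^{n(\beta R+\psi_{\rm b})}$ and $a\asymp e^{n\max\Phi}$. By \eqref{eq:below},
\begin{equation}\label{eq:min}
\min\{\mu_m,\mu_0\}=e^{-n[R-I_Q]_+}\min\{W_m^\beta,\mu_0\}.
\end{equation}
So the exponent of $\omega$ is $\max_Q\{C(\beta)-G(Q)-[R-I_Q]_+\}$. There are two cases.

Suppose that $R\le\Is$. Then $\max\Phi=C(\beta)$. Also, a minimizer of $G$ has $I_Q\ge R$. Otherwise $G=D_\beta$ near it, so it is a local minimizer of $D_\beta$ and must be $\Qs$, a contradiction. Hence $\omega\asymp e^{n[C(\beta)-\Ee]}$.

Suppose that $R\ge\Is$. Then $G(\Qs)=0$, so $\Ee=0$. By the same local argument, a maximizer of $\Phi$ has $I_Q\le R$, and there $G=D_\beta$. Hence $\omega\asymp a$.

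To summarize,
\begin{equation}\label{eq:masses}
\omega\asymp ae^{-n\Ee};\qquad
\text{if }\Ee>0,\text{ then }a\asymp e^{nC(\beta)}\text{ and }\min\Big\{1,\frac b{Ma}\Big\}\asymp e^{-n\Delta}.
\end{equation}

\subsection{The Upper Bound on the Relaxation Time}

Fix $g$. Let $g_m$ be its mean under the normalized measure $\mu_m/|\mu_m|$, and put $\bar g=M^{-1}\sum_{m\ge1}g_m$. Write $\cD=\cD_\mu(g)$. By Lemma~\ref{lem:poinc}, $\sum_{m\ge0}\cV_{\mu_m}(g)\lesssim\cD$. Therefore, for every real $z$,
\begin{equation}\label{eq:split}
\sum_\by\mu(\by)[g(\by)-z]^2\lesssim\cD+b(g_0-z)^2+a\sum_{m\ge1}(g_m-z)^2.
\end{equation}
We compare the means by using
\begin{equation}\label{eq:tri}
(g_m-g_{m'})^2\le2[g(\by)-g_m]^2+2[g(\by)-g_{m'}]^2.
\end{equation}

\noindent\emph{Escape.} Take $m'=0$ in \eqref{eq:tri}, multiply by $\min\{\mu_m(\by),\mu_0(\by)\}$, and sum over $\by$ and $m\ge1$. By \eqref{eq:N} and \eqref{eq:min}, $\sum_{m\ge1}\min\{\mu_m,\mu_0\}\lesssim\mu_0$. So the right side is $\lesssim\sum_{m\ge0}\cV_{\mu_m}(g)\lesssim\cD$. With \eqref{eq:masses}, we obtain
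\begin{equation}\label{eq:esc}
a\sum_{m\ge1}(g_m-g_0)^2\lesssim e^{n\Ee}\cD.
\end{equation}
The choice $z=g_0$ in \eqref{eq:split} now gives $\trel\lesssim e^{n\Ee}$. This is the required upper bound when $\Eh\ge\Ee$.

\medskip
\noindent\emph{Hopping.} Suppose that $\Eh<\Ee$. Then $I^{\rm h}>R$ and $\Ee>0$. We need the following lemma, which is proved in the Appendix.

\begin{lemma}[Expansion of the codeword graph]\label{lem:exp}
Let $Q_{XX'}$ be a joint type with positive entries and with both marginals equal to $P$. Put $L=|\cT(P)|^2/|\cT(Q_{XX'})|$, and assume that $M/L\ge n^{11}$. With probability at least $1-e^{-n}$, every $v\in\mathbb R^M$, with average $\bar v$, satisfies
\[
\sum_{(m,m'):\,(\bx_m,\bx_{m'})\in\cT(Q_{XX'})}(v_m-v_{m'})^2\gtrsim\frac ML\sum_m(v_m-\bar v)^2.
\]
\end{lemma}

Mix $Q^{\rm h}$ with $P\times P\times\mathrm{Unif}(\mathcal Y)$, with weight $c\epsilon_n$. Round its $XX'$-marginal, and then the conditional distribution of $Y$, to obtain a type $Q$. As $L\asymp e^{nI_Q(X;X')}$, the marginal $Q_{XX'}$ satisfies the hypotheses of Lemma~\ref{lem:exp} when $c$ is large. By convexity, $J(Q)\le\Eh+O(\epsilon_n)$. By continuity, $I_Q(X;Y)>R$ and $I_Q(X';Y)>R$ for large $n$. Define
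\[
w_{mm'}(\by)=e^{-n\beta\bar\ell(Q)}\,1\{(\bx_m,\bx_{m'},\by)\in\cT(Q)\}.
\]
Then $w_{mm'}\le\min\{\mu_m,\mu_{m'}\}$. By \eqref{eq:N}, only polynomially many of these weights are nonzero at any given $\by$. Multiplying \eqref{eq:tri} by $w_{mm'}(\by)$ and summing, we get
\[
\sum_{m,m'}|w_{mm'}|\,(g_m-g_{m'})^2\lesssim\cD.
\]
For each pair of type $Q_{XX'}$, we have $|w_{mm'}|\asymp e^{n[H_Q(Y|X,X')-\beta\bar\ell(Q)]}$. Lemma~\ref{lem:exp}, \eqref{eq:J1} and \eqref{eq:masses} now yield
\begin{equation}\label{eq:hop}
a\sum_{m\ge1}(g_m-\bar g)^2\lesssim e^{n\Eh}\cD.
\end{equation}
By Jensen's inequality and \eqref{eq:esc},
\[
b(g_0-\bar g)^2\lesssim\frac b{Ma}\,e^{n\Ee}\cD.
\]
The choice $z=\bar g$ in \eqref{eq:split} gives $\trel\lesssim e^{n\Eh}+\frac b{Ma}e^{n\Ee}$. Together with $\trel\lesssim e^{n\Ee}$ and \eqref{eq:masses}, this proves $\trel\lesssim e^{nE(\beta,R)}$.

The higher eigenvalues are bounded by taking $z=0$ in \eqref{eq:split}. On the subspace $g_0=\bar g=0$, of codimension at most two, we use \eqref{eq:esc} or \eqref{eq:hop}. On the subspace where all $M+1$ means vanish, only the term $\cD$ remains. Hence
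\begin{equation}\label{eq:l2}
\lambda_2\gtrsim e^{-n\Ew},\qquad\lambda_k\gtrsim1\quad(k>M).
\end{equation}

\subsection{The Lower Bound: Two Bottlenecks}

If $\Ee=0$, then $E(\beta,R)=0$ and the bound $\trel\ge1$ suffices. So assume that $\Ee>0$. Then $\Ew>0$, by \eqref{eq:Ehpos}.

\medskip
\noindent\emph{The bulk against all the wells.} Let $\nu=\sum_{m\ge1}\mu_m$ and $\Omega_0=\{\by:\mu_0(\by)>\nu(\by)\}$. We have $\sum_\by\min\{\mu_0,\nu\}\le M\omega$. At both ends of an edge that leaves $\Omega_0$, we have $\mu\asymp\min\{\mu_0,\nu\}$. Consequently,
\[
\cD_\mu(1_{\Omega_0})\lesssim M\omega,\qquad
\mu(\Omega_0)\ge b-M\omega,\qquad
\mu(\Omega_0^c)\ge Ma-M\omega.
\]
It follows that
\begin{equation}\label{eq:lb1}
\trel\gtrsim\frac{\min\{b,Ma\}}{M\omega}\asymp e^{n(\Ee-\Delta)}.
\end{equation}
Here we use the test function $1_{\Omega_0}$ if the ratio exceeds $2$, and $\trel\ge1$ otherwise.

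\medskip
\noindent\emph{A single well.} Let $N_m(Q_{XX'})$ count the other codewords that have joint type $Q_{XX'}$ with $\bx_m$. Call $m$ \emph{regular} if each of these counts is at most $n^3(n+1)^{|\mathcal X|^2}$ times its expectation. By two applications of Markov's inequality, with probability at least $1-n^{-2}$, all but $M/n$ indices are regular. For regular $m$,
\begin{equation}\label{eq:reg}
N_m(Q_{XX'})\lesssim e^{n[R-I_Q(X;X')]}.
\end{equation}
In particular, the count vanishes unless $I_Q(X;X')\le R+O(\epsilon_n)$.

Let $\Lambda_m=\{\by:\,W_m\le\kappa(S-W_m)\}$. For a suitable constant $\kappa=\kappa(W)$, this set contains $\Omega_m^c$ and all of its neighbors. On $\Omega_m$, we have $W_m\asymp S\gtrsim e^{n\alpha}$. By \eqref{eq:below}, this forces $[R-I_Q]_+=O(\epsilon_n)$, so $S^\beta\asymp\mu_m$ on $\Omega_m$. Hence
\begin{equation}\label{eq:taulb}
\tau_m\gtrsim\frac{a-\mu_m(\Lambda_m)}{\mu_m(\Lambda_m)}.
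\end{equation}

Fix $\by\in\Lambda_m$, and let $m'\ne m$ maximize $W_{m'}(\by)$. By \eqref{eq:N}, $W_m\lesssim e^{n\alpha}+W_{m'}$. If one of $W_m,W_{m'}$ is at most $e^{n\alpha}$, then $\mu_m\lesssim\min\{\mu_m,\mu_0\}$. Otherwise, $\mu_m\lesssim\min\{W_m,W_{m'}\}^\beta$, and by \eqref{eq:below} both codewords have empirical mutual information above $R$ with $\by$. Summing over $\by$ and $m'$ and using \eqref{eq:reg}, we find, for regular $m$,
\begin{equation}\label{eq:Lam}
\mu_m(\Lambda_m)\lesssim\omega+\max_Qe^{n[C(\beta)-J(Q)]}.
\end{equation}
The maximum is over types $Q_{XX'Y}$ with $I_Q(X';Y)>R$ and $I_Q(X;X')\le R+O(\epsilon_n)$.

We claim that every such $Q$ has $J(Q)\ge\Ew-O(\epsilon_n)$. Mixing $Q$ with $P\times P\times\mathrm{Unif}(\mathcal Y)$, with weight $O(\epsilon_n)$, restores the constraint $I(X;X')\le R$. By convexity,
\[
J(Q)\ge\Ex-O(\epsilon_n).
\]
This proves the claim if $I^{\rm h}>R$. If $I^{\rm h}\le R$, the segment from $Q$ to $Q^{\rm h}$ contains a point $\tilde Q$ with $I_{\tilde Q}(X';Y)=R$. At this point, $\ell(\tilde Q_{X'Y})\ge-\alpha(\tilde Q_Y)$ by \eqref{eq:below}, and $I_{\tilde Q}(X';X,Y)\ge R$. So \eqref{eq:J2} and convexity give
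\[
\Ee\le G(\tilde Q_{XY})\le J(\tilde Q)\le\max\{J(Q),\Ex\}\le J(Q)+O(\epsilon_n).
\]
The claim follows. By \eqref{eq:masses}, \eqref{eq:taulb} and \eqref{eq:Lam}, $\tau_m\gtrsim e^{n\Ew}$ for every regular $m$.

An edge meets at most two retrieval regions. Hence the min--max principle, applied to the span of the indicators of $k+1$ nonempty regions, gives $\lambda_k\le2/\min\tau_m$, the minimum being over those regions. Thus $\lambda_k\lesssim e^{-n\Ew}$ for $1\le k\le(1-2/n)M$. The case $k=1$, together with \eqref{eq:lb1}, completes part (i). The same inequality shows that at most two codewords have $\tau_m>2/\lambda_2$. With \eqref{eq:l2}, this completes part (ii), and the proof of Theorem~\ref{thm:main}.\qed

\subsection{The Dynamical Phase Boundary}

Write $\ell_{\rm s}=\ell(\Qs)$, and define
\begin{equation}\label{eq:Rd}
\Rd=\min\big\{I_Q+[\ell(Q)-\ell_{\rm s}]_+:\ Q\text{ has the same marginals as }\Qs\big\}.
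\end{equation}
The sphere-packing and random-coding exponents of the tilted channel are
\[
\Esp^\beta(R,P)=\min_{Q:\,I_Q\le R}D_\beta(Q),\qquad
\Er^\beta(R,P)=\min_Q\{D_\beta(Q)+[I_Q-R]_+\}.
\]

\begin{theorem}[Phase structure]\label{thm:phase}
Under the assumptions of Section~\ref{sec:model}:
\begin{enumerate}[label=(\alph*)]
\item $E(\beta,R)>0$ if and only if $R<\Rd$. Thus the dynamics of a typical code mixes in polynomial time exactly when $R\ge\Rd$.
\item For $\beta>1$, we have $R^\star(\beta)<\Rd<\Is$.
\item For $\beta\le1$, we have $\Rd=\Is$. In particular, $R_{\rm d}(1)=I(X;Y)$. For $\beta\le1$ and $R<\Is$,
\[
E(\beta,R)=\Ew=\min\{\Esp^\beta(R,P),\Eh\}\ge\Er^\beta(R,P).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:Ehpos}, $E(\beta,R)=0$ if and only if $\Ee=0$, that is, if and only if $G(\Qs)=0$. This means that some $Q$ with the marginals of $\Qs$ satisfies both $I_Q\le R$ and $I_Q+\ell(Q)-\ell_{\rm s}\le R$. That is the condition $R\ge\Rd$.

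(b) For $Q$ with the marginals of $\Qs$, identity \eqref{eq:Db} gives
\begin{equation}\label{eq:id}
I_Q+\beta[\ell(Q)-\ell_{\rm s}]=\Is+D_\beta(Q).
\end{equation}
Note that $\Is>0$, since the rows of $W$ are not all equal. Let $Q^0$ be the product of the two marginals. By \eqref{eq:id}, $u:=\ell(Q^0)-\ell_{\rm s}>0$. At $(1-t)\Qs+tQ^0$, the objective in \eqref{eq:Rd} is
\[
\Is-(\beta-1)tu+O(t^2),
\]
because $\Qs$ has full support. So $\Rd<\Is$. Next, substituting the minimizer of \eqref{eq:Rd} into the bulk objective gives $\psi_{\rm b,u}(\beta)\ge C(\beta)+\Is-\beta\Rd$. Hence
\[
(\beta-1)R^\star(\beta)\le\beta\Rd-\Is<(\beta-1)\Rd.
\]

(c) For $\beta\le1$, we have $[u]_+\ge\beta u$ for every real $u$. So \eqref{eq:id} gives $\Rd\ge\Is$, and $Q=\Qs$ gives equality. Now let $R<\Is$. If $Q'$ attains $\alpha(Q_Y)$, then $\beta(R-I_{Q'})\le R-I_{Q'}$, and so
\begin{equation}\label{eq:hb}
H(Q_Y)+\beta\alpha(Q_Y)\le R+C(\beta)-D_\beta(Q')\le R+C(\beta)-\Esp^\beta.
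\end{equation}
Therefore $G(Q)\ge I_Q-R+\Esp^\beta$ for every $Q$. A minimizer of $G$ has $I_Q\ge R$, so $\Ee\ge\Esp^\beta$. Equality holds because $G=D_\beta$ when $I_Q\le R$. Maximizing \eqref{eq:hb} over $Q_Y$ gives $\Delta\ge\Esp^\beta$, so the second term of \eqref{eq:E} is inactive. Finally, $\Esp^\beta\ge\Er^\beta$, and $\Eh\ge\Er^\beta$ by \eqref{eq:Ehpos}.
\end{proof}

\noindent\emph{Operational meaning.} For $\beta>1$ and $R>R^\star(\beta)$, the free energy equals $\psi_{\rm b,u}(\beta)$ \cite[Section 3.4]{M26}, and the wells carry an exponentially small share of the probability. Nevertheless, as long as $R<\Rd$, almost every well has an exponential lifetime. In the language of physics, $R^\star(\beta)$ is the line of phase coexistence, and $\Rd$ is the spinodal line of the sparse phase.

\section{A Numerical Example}\label{sec:example}

Let $W$ be a BSC with crossover probability $p<1/2$, and let $P$ be uniform. The tilted channel is a BSC with crossover probability $q_\beta=p^\beta/[p^\beta+(1-p)^\beta]$. Let $h$ be the binary entropy function and $D(\cdot\|\cdot)$ the binary divergence. Put $\ell(q)=-q\log p-(1-q)\log(1-p)$ and
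\[
\rho(q)=\begin{cases}\log2-\ell(q),&0\le q\le p,\\ \log2-h(q),&p\le q\le1/2.\end{cases}
\]
The function $\rho$ is continuous and strictly decreasing, and \eqref{eq:Rd} gives
\[
\Rd=\rho(q_\beta).
\]

For $R<\Rd$, let $q_R=\rho^{-1}(R)$. At the uniform output type, $\alpha=-\ell(q_R)$. So $q_R$ is the relative radius at which a well meets the bulk. All the optimizations are convex and symmetric, and hence they may be restricted to symmetric distributions. This gives
\[
\Ee=D(q_R\|q_\beta),\qquad\Ee-\Delta=\min\{\Ee,\ \log2-h(q_R)-R\}.
\]

For hopping, let $Z=2\sqrt{q_\beta(1-q_\beta)}$ and $\delta=\max\{h^{-1}(\log2-R),\,Z/(1+Z)\}$. Then
\[
\Ex=\delta\log(1/Z)+\log2-h(\delta)-R.
\]
Under $Q^{\rm h}$, the probability that $Y\ne X$ is $\delta/2+(1-\delta)q_\beta$. This is at least $q_{\beta/2}$, with equality when $\delta=Z/(1+Z)$, and it is smaller than $\delta$. It follows that $\Eh$ is finite exactly when $R<\log2-h(q_{\beta/2})$, which is the critical rate of the tilted channel. In particular, below capacity, $E(1,R)$ is the larger of the random-coding and expurgated exponents of the BSC.

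The table gives values for $p=0.1$, in nats. A dagger marks the entries governed by hopping.

\begin{center}
\begin{tabular}{cccccc}
\toprule
$\beta$&$R^\star(\beta)$&$\Rd$&$\Is$&$E(\beta,0.10)$&$E(\beta,0.45)$\\
\midrule
0.5&--&0.131&0.131&0.002&0\\
1&0.368&0.368&0.368&$0.123^\dagger$&0\\
1.5&0.450&0.509&0.539&$0.278^\dagger$&0.009\\
2&0.495&0.561&0.627&$0.425^\dagger$&0.053\\
4&0.553&0.587&0.692&$1.037^\dagger$&$0.244^\dagger$\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications and Implications}\label{sec:appl}

We now ask whether a designed code can sustain more slow modes, or longer lifetimes, than a random one.

\medskip
\noindent 1.~\emph{The reliability function as an eigenvalue.} Let $\beta=1$. For any distribution $\xi$ on $\mathcal X^n$, let $\lambda_k(\xi)$ refer to the heat-bath dynamics of the output distribution that $\xi$ induces. Let $\Esp(R)$ and $\Er(R)$ be the maxima of $\Esp^1(R,P)$ and $\Er^1(R,P)$ over all input distributions $P$. Between the critical rate and capacity, the two coincide and equal the reliability function of $W$ \cite{CK}.

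\begin{theorem}[Spectral sphere-packing bound]\label{thm:sp}
Let $W$ be strictly positive and $R>0$. There is a constant $c$ such that, for all large $n$, all $\xi$ and all indices $k\ge n^ce^{nR}$,
\[
\lambda_k(\xi)\ge n^{-c}e^{-n\Esp(R)}.
\]
If $R$ is below capacity and $\Er(R)=\Esp(R)$, then
\[
\lim_{n\to\infty}-\frac1n\log\inf_\xi\lambda_{\lceil e^{nR}\rceil}(\xi)=\Esp(R).
\]
\end{theorem}

\begin{proof}
We start with the change of channel used in the classical bound. For each input type, round the sphere-packing minimizer to a conditional type. Let $V(\cdot|\bx)$ be uniform on the corresponding conditional type class. Then
\[
W^n(\by|\bx)\gtrsim e^{-n\Esp(R)}V(\by|\bx),\qquad\sum_\by\max_\bx V(\by|\bx)\lesssim e^{nR}.
\]
Under $\xi\times V$, consider the operator $f\mapsto\E_V[f(\bX)|\bY]$. The sum of its squared singular values is
\[
\sum_{\bx,\by}\frac{\xi(\bx)V(\by|\bx)^2}{\sum_{\bx'}\xi(\bx')V(\by|\bx')}\le\sum_\by\max_\bx V(\by|\bx)\lesssim e^{nR}.
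\]
So the number of squared singular values above $1/2$ is $\lesssim e^{nR}$.

Given $g$, let $f(\bx)=\E_W[g(\bY)|\bx]$. Restrict $g$ to the subspace on which $f$ is orthogonal to the corresponding singular functions. This subspace has codimension $\lesssim e^{nR}$. On it,
\[
\tfrac12\E f(\bX)^2\le\E_V[g(\bY)-f(\bX)]^2\lesssim e^{n\Esp(R)}\,\E_W[g(\bY)-f(\bX)]^2.
\]
Apply the Efron--Stein inequality to each product distribution $W^n(\cdot|\bx)$. It shows that the last expectation is at most $\cD_\pi(g)$, where $\pi$ is the output distribution. Since $\E_Wg^2=\E f^2+\E_W(g-f)^2$, we get $\E_Wg^2\lesssim e^{n\Esp(R)}\cD_\pi(g)$. The min--max principle gives the first assertion.

For the second, use the first at rate $R-\varepsilon$. In the other direction, apply Theorems~\ref{thm:main}(ii) and~\ref{thm:phase}(c) to a random code of rate $R+\varepsilon<I(X;Y)$. This gives $\lambda_{\lceil e^{nR}\rceil}\lesssim e^{-n\Er^1(R+\varepsilon,P)}$. Other block lengths are reached by appending a bounded number of fixed input letters. Now let $\varepsilon\to0$, let $P$ approach an optimal distribution, and use the continuity of the exponents.
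\end{proof}

\noindent 2.~\emph{Associative memory at positive temperature.} Write the letters of the BSC as $\pm1$. Up to a constant, the energy is then
\[
-\log\sum_me^{s\langle\bx_m,\by\rangle},\qquad s=\tfrac12\log\frac{1-p}p.
\]
This is the log-sum-exp energy of \cite{Ram,LM}, restricted to binary states, with the codewords as the stored patterns. The region $\Omega_m$ is where pattern $m$ receives more than half of the softmax weight. The next theorem concerns retrieval in this sense.

\begin{theorem}[Storage versus lifetime]\label{thm:memory}
Fix $0<p<1/2$ and $\beta,R,\varepsilon>0$. Let $\Ee=D(q_R\|q_\beta)$ if $R<\rho(q_\beta)$, and $\Ee=0$ otherwise. For all large $n$, every binary codebook, of any size, has at most $e^{nR}$ codewords with $\tau_m\ge e^{n(\Ee+\varepsilon)}$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of such indices, and assume that it is not empty. For $m\in\mathcal G$, let $\nu$ be the output distribution of BSC$(q_\beta)$ with input $\bx_m$. On $\Omega_m$, the distribution $\pi$ is proportional to $\nu$ within a factor of $2^\beta$. Hence $1/\tau_m\gtrsim\nu(\partial\Omega_m)/\nu(\Omega_m)$, where $\partial\Omega_m$ consists of the points of $\Omega_m$ that have a neighbor outside it. The Efron--Stein inequality gives $\nu(\Omega_m)\nu(\Omega_m^c)\le n\,\nu(\partial\Omega_m)$. So
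\[
\nu(\Omega_m^c)\lesssim e^{-n(\Ee+\varepsilon)}.
\]
Choose $q<1/2$ with $\rho(q)<R$ and $D(q\|q_\beta)\le\Ee+\varepsilon/2$. By a change of measure, the output of BSC$(q)$ with input $\bx_m$ lies in $\Omega_m$ with probability $1-o(1)$, uniformly in $m$ and in the code. It remains to prove that $\log|\mathcal G|\le n\rho(q)+o(n)$.

If $q\ge p$, this is the converse to the channel coding theorem, since the regions are disjoint. Let $q<p$. Draw $\bX$ uniformly from the codewords indexed by $\mathcal G$, and let $\bY$ be the output of BSC$(q)$, with distribution $f$. Let $T$ be the $n$-fold BSC such that BSC$(q)$, followed by two uses of $T$, is $W^n$. Then $T^2f=|\mathcal G|^{-1}\sum_{m\in\mathcal G}W_m$. By Jensen's inequality and the symmetry of $T$,
\[
\E\log(T^2f)(\bY)\ge\sum_\by f(\by)\,(T\log Tf)(\by)=-H(Tf)\ge-n\log2.
\]
On the other hand, the ratio $\sum_{m\in\mathcal G}W_m(\bY)/W^n(\bY|\bX)$ is at most $2$ with probability $1-o(1)$. It is always at most $e^{O(n)}$, since $|\mathcal G|\le2^n$. Therefore
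\[
\E\log(T^2f)(\bY)\le-n\ell(q)-\log|\mathcal G|+o(n).
\]
The two bounds together complete the proof.
\end{proof}

By Theorem~\ref{thm:main}(ii), random patterns attain this trade-off whenever $\Ee\le\Eh$. This holds on an interval of rates ending at $\Rd$, because $\Ee$ tends to zero there, while $\Eh\ge D(q_{\beta/2}\|q_\beta)$ by \eqref{eq:Ehpos}. In particular, over all choices of patterns, $\rho(q_\beta)$ is the supremum of the rates at which patterns can have exponential lifetimes in the sense of \eqref{eq:tau}.

\section{Conclusion}\label{sec:concl}

For strictly positive channels and fixed-composition random codes, we determined the relaxation time of the output Gibbs distribution, up to polynomial factors, at every rate and temperature. At $\beta=1$, fast mixing begins exactly at the soft-covering threshold, and below it the barriers are measured by error exponents of channel coding. At lower temperatures, the dynamics has a phase boundary of its own.

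Several questions remain. Channels with zero entries, including the Z-channel used as the example in \cite{M26}, are not covered. We have not determined the degree of the polynomial in the fast phase. Finally, Theorem~\ref{thm:memory} concerns only those metastable states in which one codeword dominates. For $\beta\ne1$, we do not know the largest number of slow modes that a structured code can create.

\appendix
\section*{Appendix: Proofs of Lemmas~\ref{lem:poinc} and~\ref{lem:exp}}

\begin{proof}[Proof of Lemma~\ref{lem:poinc}]
Let $\nu=\mu_m/|\mu_m|$. Let $\bx=\bx_m$ if $m\ge1$, and let $\bx$ be a constant vector if $m=0$. Then $\nu$ is uniform on each conditional type class given $\bx$. Write $\nu(Q)$ for the probability of the class $Q$. Its exponent is concave (see \eqref{eq:Phi} and the sentence before it), and it changes by $O(\epsilon_n)$ when $Q$ changes by $O(1/n)$. So, if $Q$ is within $O(1/n)$ of the segment joining $Q_0$ and $Q_1$, then
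\begin{equation}\label{eq:seg}
\nu(Q)\gtrsim\min\{\nu(Q_0),\nu(Q_1)\}\ge\nu(Q_0)\nu(Q_1).
\end{equation}

Draw $\bY$ and $\bY'$ independently from $\nu$. Group the coordinates according to the value of $(x_i,Y_i,Y_i')$. In a group of size $k$, assign the labels $1/k,2/k,\ldots,1$ in uniformly random order. Replace the letters of $\bY$ by those of $\bY'$ in increasing order of the labels, breaking ties by a fixed order of the groups. This produces a path $\bY=\bY^{(0)},\ldots,\bY^{(n)}=\bY'$.

At every step, all groups have been converted in the same proportion, up to one coordinate each. So the conditional type of $\bY^{(t)}$ is within $O(1/n)$ of the segment joining those of $\bY$ and $\bY'$. Summing \eqref{eq:seg} over the polynomially many pairs $(Q_0,Q_1)$ shows that $\bY^{(t)}$ has conditional type $Q$ with probability $\lesssim\nu(Q)$. The construction is invariant under the permutations that fix $\bx$. Hence $\Pr\{\bY^{(t)}=\by\}\lesssim\nu(\by)$ for every $\by$. By the Cauchy--Schwarz inequality,
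\[
\cV_\nu(g)=\tfrac12\E[g(\bY)-g(\bY')]^2\le\frac n2\sum_{t=0}^{n-1}\E[g(\bY^{(t)})-g(\bY^{(t+1)})]^2\lesssim\cD_\nu(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $\eta=1/(16n^4)$. We first treat the whole type class, and then pass to the code.

Let $(\bX,\bX')$ be uniform on $\cT(Q_{XX'})$, and let $\bX^{ij}$ be $\bX$ with coordinates $i$ and $j$ exchanged. Given $\bX'$ with $X_i'=X_j'$, the vectors $\bX$ and $\bX^{ij}$ have the same distribution. Given $\bX$ with $X_i\ne X_j$, the event $X_i'=X_j'$ has probability at least $n^{-2}$, because all entries of $Q_{XX'}$ are positive. Hence, for every function $f$,
\[
\E[f(\bX)-f(\bX^{ij})]^2\le4n^2\,\E\Var(f(\bX)|\bX').
\]
A uniform permutation is a product of $n$ independent random transpositions, some possibly trivial (the Fisher--Yates shuffle). The Cauchy--Schwarz inequality therefore gives
\[
\Var f(\bX)\le2n^4\,\E\Var(f(\bX)|\bX').
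\]
Define the kernels $A(\bx,\bx')=L\cdot1\{(\bx,\bx')\in\cT(Q_{XX'})\}$ and $B=A-1$. The last display says that $B$, as an operator on $L^2$ of the uniform distribution on $\cT(P)$, has squared norm at most $1-8\eta$.

Split the code into two parts, $\mathcal C_1$ and $\mathcal C_2$, of sizes $M_1=\lfloor M/2\rfloor$ and $M_2=M-M_1$. Give each part its empirical $L^2$ norm. By the Chernoff bound, for every $\bx\in\cT(P)$, the average of $A(\bx,\cdot)$ over $\mathcal C_2$ and the average of $A(\cdot,\bx)$ over $\mathcal C_1$ lie in $[1-\eta,1+\eta]$. The probability of failure is at most $e^{O(n)-c\eta^2M/L}$, and $\eta^2M/L\ge n^3/256$.

We use the matrix Chernoff bound \cite{Tropp} in the following form. Take $N$ i.i.d.\ positive semidefinite $d\times d$ matrices, each of norm at most $K$, whose expectation has norm at most $\theta$. Then their average has norm above $(1+\eta)\theta$ with probability at most $d\exp\{-\eta^2\theta N/(3K)\}$.

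First apply this to the rank-one matrices formed from the functions $B(\cdot,\bx')$, $\bx'\in\mathcal C_2$. Their norms equal $L-1$. We find that $B$, as an operator from $L^2(\mathcal C_2)$ to $L^2(\cT(P))$, has squared norm at most $1-7\eta$. Next condition on $\mathcal C_2$, and apply the bound to the rank-one matrices formed from $B(\bx,\cdot)\in L^2(\mathcal C_2)$, $\bx\in\mathcal C_1$. Their norms are at most $(1+\eta)L+1$, by the bound on the averages of $A$. We find that $B$, from $L^2(\mathcal C_2)$ to $L^2(\mathcal C_1)$, has squared norm at most $1-6\eta$, and so norm at most $1-3\eta$. For large $n$, the total probability of failure is less than $e^{-n}$.

Shift $v$ by a constant so that its average over $\mathcal C_1$ is zero. Let $r_1$ and $r_2$ be its norms on the two parts. In the cross term below, $A$ may then be replaced by $B$, and so
\begin{align*}
\frac1{M_1M_2}\sum_{m\in\mathcal C_1,\,m'\in\mathcal C_2}A(\bx_m,\bx_{m'})(v_m-v_{m'})^2
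&\ge(1-\eta)(r_1^2+r_2^2)-2(1-3\eta)r_1r_2\\
&\ge2\eta(r_1^2+r_2^2)\ge\frac{2\eta}M\sum_m(v_m-\bar v)^2.
\end{align*}
Multiplying by $M_1M_2/L$ proves the lemma.
\end{proof}

\end{document}
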